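# Stochastic Point Location With Linearly Many States and the Optimal Recovery Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the stochastic point location (SPL) problem, a learning mechanism (LM) must find a point λ\* in the unit interval from left/right responses, each of which is correct, independently, with probability *p*. The hierarchical scheme of Yazidi, Granmo, Oommen, and Goodwin is an ergodic automaton with *O*(*N*) states. Its limiting mean estimate tends to λ\* as the resolution *N* grows, provided that *p* exceeds the golden ratio conjugate. This paper determines how accurate and how fast such an automaton can be. Fix *r* > 0 and a set 𝒫 ⊂ (0, 1)∖{1/2} that is known to contain *p*. We construct a randomized, time-invariant LM with *O*(*N*) states whose stationary error has *r*th moment *O*(*N*⁻ʳ). From any state, it reaches the target in at most (1 + *o*(1)) log₂ *N*/ρ expected queries, where the rate ρ is explicit. If 𝒫 is a single point, lies above 1/2, or accumulates at 1/2, then no LM that is this accurate throughout 𝒫 has a better worst-case rate, however many states it has. For the mean absolute error, ρ is the Shannon capacity 1 − *H*(*p*) when *p* is known, and exactly half of it when only *p* ≠ 1/2 is known. All the results are asymptotic in *N* for fixed *p*.**

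***Index Terms*—Channel capacity, finite memory, learning automata, noisy binary search, regeneration, stochastic point location.**

## I. Introduction

An automaton that follows an unknown parameter has two conflicting duties. While the parameter is fixed, it should stay close to it in spite of misleading responses. When the parameter changes, it should leave promptly. This paper quantifies that conflict for the SPL problem.

1) *The SPL problem:* An environment is a pair $(\lambda^*,p)$ with $\lambda^*\in[0,1)$ and $0<p<1$. We write $q=1-p$. The correct response to a query $x\in[0,1]$ is R if $\lambda^*\ge x$, and L otherwise. The environment gives it with probability $p$, independently for each query. It is *informative* if $p>1/2$ and *deceptive* if $p<1/2$.

2) *Learning mechanisms:* An LM has finitely many states. Each state $s$ carries a query $x(s)$ and an estimate $\lambda(s)$. The next state is drawn from a distribution that depends only on $s$ and the response. The LM has no clock or other storage. We count time in queries and denote the estimate at time $n$ by $\lambda(n)$.

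3) *The theorem to be improved:* Hierarchical stochastic searching on the line (HSSL) [1] walks on a binary tree with $N$ leaves. Theorem 2 of [1] states that
$$\lim_{N\to\infty}\lim_{n\to\infty}E[\lambda(n)]=\lambda^*\qquad\text{if } p>\Phi=(\sqrt5-1)/2.$$
It bounds neither the error nor the time. The speed of HSSL is studied in [1] by simulation, in part through the *hit time* of the leaf containing $\lambda^*$.

4) *Our result:* For every fixed $p\ne1/2$, an LM with $O(N)$ states attains a stationary mean absolute error $O(1/N)$, which is the best possible order. It also has the smallest possible worst-case hit time among LMs of that accuracy, including the leading constant. With $C(p)=1-H(p)$, where $H$ is the binary entropy, this time is asymptotically
$$\frac{\log_2N}{C(p)}\ \text{ if } p \text{ is known},\qquad \frac{2\log_2N}{C(p)}\ \text{ if only } p\neq \tfrac12 \text{ is known}.$$
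The worst case is over the target and the initial state, so it covers recovery from any change of the environment. Theorems 1 and 2 treat every moment of the error, and also partial knowledge such as a lower bound on $p$.

## II. Prior Art

Relevant results come both from the SPL literature and from noisy binary search. Removing the threshold $\Phi$ is not difficult in itself: majority voting does so when $p$ has a known lower bound above $1/2$, as [1] observes. The difficulty is to obtain optimal accuracy, memory, and speed together.

### A. State of the Art

1) Oommen's walk [2] has $O(N)$ states and works for all $p>1/2$. It moves one cell at a time, so its worst-case hit time is $\Omega(N)$.

2) Feige *et al.* [3] introduced a backtracking tree walk that searches in $O(\log N)$ noisy comparisons. HSSL is an ergodic walk of this kind. Deceptive environments are treated by interval elimination in [4], by a symmetrical version of HSSL in [5], and by Thompson sampling in [6].

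3) Horstein's posterior bisection [7] and its descendants [8]–[12] reach the capacity $C(p)$ for known $p$. These procedures start from a prescribed state and maintain a posterior distribution. Even the economical representations in [13] keep on the order of $\log N$ weights, whereas $O(N)$ states amount to $\log_2N+O(1)$ bits in all.

4) For moving targets, [14] and [15] give sharp bounds on the number of mistakes. The algorithms attaining them store a weight for each candidate, and the criterion is not the stationary distance to the target.

5) Our rate has the same form as the asynchronous capacity of Chandar, Tchamkerten, and Tse [16, Eq. (10)], in which a receiver must decode a message while rejecting pure noise. The two constraints behind our converse are adapted from that setting. There, the transmitter may use arbitrary codewords and the receiver has unrestricted memory.

We know of no earlier search automaton that reaches capacity with $O(N)$ states, nor of an earlier determination of the optimal hit time under a stationary accuracy requirement.

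## III. Regeneration and Finite Memory

### A. Prior and New Tools

1) *Tools that we borrow:* Our LMs are time-invariant finite-memory rules in the sense of Hellman and Cover [17]. Within short blocks we use posterior matching [7], [9], a random shift as in [10], and a final search among a few candidates as in [10], [11]. Tail bounds come from Hoeffding's inequality [18]: the mean of $m$ independent Bernoulli variables exceeds its expectation by $\eta$ with probability at most $e^{-2m\eta^2}$, and likewise for the lower tail.

2) *The new ingredient:* The LM retains its old estimate while searching for a new one. Storing both would take about $N^2$ states. Instead, it erases $b$ digits of the old estimate whenever it learns $b$ digits of the new one. The responses that supply the new digits also certify that the erasure is safe. The resulting chain is not reversible, so we use regeneration where [1] uses time reversibility.

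### B. Two Basic Lemmas

The first lemma is standard [19, Chs. 1 and 4], applied to the unique closed class.

**Lemma 1:** Suppose that a state $o$ of a finite Markov chain $(X_n)$ is accessible from every state and has a self-loop. Then the law of $X_n$ converges to a unique stationary distribution $\pi$. If $\tau^+$ is the return time to $o$, then for every function $F$,
$$\sum_s\pi(s)F(s)=\frac{E_o\sum_{n<\tau^+}F(X_n)}{E_o\tau^+},\qquad \pi(o)=\frac1{E_o\tau^+}.$$

The second is the usual passage from mixed to behavioral strategies.

**Lemma 2:** Consider a randomized procedure that makes at most $m$ queries from a set of $Q$ points, starts with a fixed query, and has finitely many possible outputs. It can be realized by at most $(2Q)^m$ states, with the same law of queries, responses, and output in every environment.

*Proof:* Take as the state the transcript so far together with the next query. After each response, draw the next query, or the output, from its conditional law given the transcript. The likelihood of the responses is a function of the transcript and the environment alone, so this conditional law does not depend on the environment. There are at most $\sum_{i<m}(2Q)^iQ\le(2Q)^m$ states. ∎

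## IV. Solution: Anchored Searching on the Line

Logarithms are to base 2. Fix $r>0$ and a nonempty set $\mathcal P\subset(0,1)\setminus\{1/2\}$. The LM may depend on $r$, $\mathcal P$, and $N=2^D$, but not on $p\in\mathcal P$.

Asymptotic notation refers to $D\to\infty$. It may depend on $p$, $r$, and $\mathcal P$, but it is uniform in $\lambda^*$ and in the initial state. A quantity is *negligible* if it is $O(D^{-c})$ for every $c$.

### A. Definitions

**The Rate.** For $\xi\in[0,1]$, put
$$G_{p'}(\xi)=-\xi\log(1-p')-(1-\xi)\log p',\qquad G_{\mathcal P}=\inf_{p'\in\mathcal P}G_{p'},$$
and define
$$\rho_{\mathcal P}(p)=\max_{0\le\xi\le1}\ \min\left\{H(\xi)-H(p),\ \frac{G_{\mathcal P}(\xi)-H(p)}{1+r}\right\}.\tag{1}$$
The maximum exists because $G_{\mathcal P}$ is upper semicontinuous. For any $p'\in(0,1)$, we write $\rho_{p'}(p)$ for (1) with $G_{p'}$ in place of $G_{\mathcal P}$. Finally, let $B(p')=-\log\big(2\sqrt{p'(1-p')}\big)$.

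**Lemma 3:** Let $p\ne1/2$.

a) We have $C(p)/(1+r)\le\rho_{\mathcal P}(p)\le C(p)$. The rate is continuous in $p$, and every maximizer in (1) lies strictly between $p$ and $q$.

b) We have $\rho_{p'}(p)=C(p)$ if and only if $rC(p)\le B(p')$. Moreover, $B(p)>C(p)$.

c) If $\mathcal P$ is a single point, lies in $(1/2,1)$, or accumulates at $1/2$, then $\rho_{\mathcal P}(p)=\inf_{p'\in\mathcal P}\rho_{p'}(p)$. In the last case this value is $C(p)/(1+r)$.

*Proof:* a) Gibbs' inequality gives $G_{\mathcal P}\ge H$, so the choice $\xi=1/2$ gives the lower bound. The upper bound follows from $H\le1$. A maximizer must have $H(\xi)>H(p)$. Changing $p$ changes (1) by at most the change in $H(p)$.

b) The value $C(p)$ can only be attained at $\xi=1/2$, where $G_{p'}(1/2)-H(p)=B(p')+C(p)$. With $u=2p-1$, the last claim follows from
$$B(p)\ln2=\sum_{j\ge1}\frac{u^{2j}}{2j},\qquad C(p)\ln2=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}.$$

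c) The first case is immediate. Put $p_0=\inf\mathcal P$ in the second case and $p_0=1/2$ in the third. Since $\rho_{p'}$ is continuous in $p'$, we have $\rho_{\mathcal P}\le\inf_{p'\in\mathcal P}\rho_{p'}\le\rho_{p_0}$.

If $p_0=1/2$, then $G_{p_0}\equiv1$ and $\rho_{p_0}=C(p)/(1+r)\le\rho_{\mathcal P}$.

If $p_0>1/2$, then $G_{p_0}$ is increasing and $H$ is symmetric, so $\rho_{p_0}$ has a maximizer $\xi\ge1/2$. For this $\xi$, the value $G_{p'}(\xi)$ is nondecreasing in $p'\ge1/2$. Hence $G_{\mathcal P}(\xi)=G_{p_0}(\xi)$ and $\rho_{\mathcal P}\ge\rho_{p_0}$. ∎

**The Tree.** As in [1], the nodes are the half-open dyadic subintervals of $[0,1)$. A node of *height* $h\in\{0,\dots,D\}$ has length $2^h/N$. The ancestor of a leaf $a$ at height $h$ is $a^{(h)}$. The *target* $t$ is the leaf containing $\lambda^*$.

**Anchor and Level.** Every state has a node called its *anchor*, and its estimate is the midpoint of that node. The *level* $\Lambda(s)$ is the height of the smallest node containing both the anchor and $t$. Thus
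$$|\lambda(s)-\lambda^*|\le2^{\Lambda(s)}/N.\tag{2}$$

**Parameters.** We set
$$w=\lceil\log D\rceil,\qquad b=w^9,\qquad K=2^b,\qquad k=w^{20}.$$
We assume $D\ge D_0$, where the absolute constant $D_0$ is large enough for $k+b<D$ and for the bounds on lengths and state counts below.

### B. Processing the Responses

**Comparisons.** A *comparison of strength $h$* at $x$ makes $2h^2+1$ queries at $0$ and as many at $x$. It returns R if the two majorities agree, and L otherwise. The correct response at $0$ is always R, so this rule serves both informative and deceptive environments.

**Tests.** A *test of strength $h$* on a node makes comparisons at its left and right endpoints. It is positive if they return R and L, respectively.

Each majority equals the likelier response with probability at least $1/2$. Together with Hoeffding's inequality, this shows that a comparison or test of strength $h$ errs with probability at most
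$$\varepsilon_h=\min\{15/16,\ 4e^{-4(p-1/2)^2h^2}\}.\tag{3}$$
Either operation can be realized by counters with $O((h+1)^4)$ states.

**Stages.** A *stage* acts on a node $z$ of height at least $b$ that is disjoint from the anchor. Divide $z$ into $K$ equal subnodes $z_0,\dots,z_{K-1}$ with boundaries $e_0,\dots,e_K$, both numbered in order of increasing distance from the anchor.

Call a response *far* if it points away from the anchor, and *near* otherwise. If $\lambda^*\in z_c$, the correct response at $e_i$ is far exactly when $c\ge i$. If $\lambda^*$ lies outside $z$ on the anchor's side, the correct response at every $e_i$ is near.

The stage either aborts or returns a subnode, as follows.

S1) Test $z$ with strength $w$. Abort if the test is negative.

S2) Make $w^8$ queries at $0$. Let $\hat p$ be the frequency of R, and let $\hat q=1-\hat p$. Abort if $\hat p\in\{0,1/2,1\}$. Otherwise let $\xi$ be a fixed maximizer in (1) for $\hat p$, define $\beta\in(0,1)$ by $\xi=\beta\hat p+(1-\beta)\hat q$, and put
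$$\ell=\big\lceil(1+w^{-1/2})\,b/\rho_{\mathcal P}(\hat p)\big\rceil.$$
Abort if $\ell>w^{10}$.

S3) Draw $S$ uniformly from $[0,K)$ and put $\theta_c=(c+S)/(2K)$ for $0\le c<K$. Start with the density $f\equiv1$ on $[0,1)$, and repeat the following $\ell$ times.

- Find $y$ with $\int_y^1f=\beta$, and query $e_i$ with $i=|\{c:\theta_c<y\}|$.
- After a far response, multiply $f$ by $\hat p/\xi$ on $[y,1)$ and by $\hat q/\xi$ on $[0,y)$.
- After a near response, use the factors $\hat q/(1-\xi)$ and $\hat p/(1-\xi)$, respectively.

S4) Let $\kappa$ be the number of far responses in S3. Let $L_c$ be the likelihood of the responses of S3 under $\lambda^*\in z_c$ and $p=\hat p$. List every $c$ for which
$$f(\theta_c)>2K\qquad\text{and}\qquad L_c\ge K^{1+r}\,2^{-\ell G_{\mathcal P}(\kappa/\ell)}.\tag{4}$$
Abort if the list is empty. Otherwise select a listed subnode by binary search, using comparisons of strength $w$ at the points $e_c$, and return it.

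The updates keep $f$ a positive probability density, constant on each of at most $\ell+1$ intervals. Such an interval on which $f>2K$ is shorter than $1/(2K)$, so it contains at most one $\theta_c$. The list therefore has at most $\ell+1$ entries, and a stage makes at most $2w^{10}$ queries.

These queries lie among $K+2$ points. By Lemma 2, a stage can be realized with $2^{O(w^{19})}$ states. In particular, the real number $S$ need not be stored.

### C. Mapping Responses to Transitions

The LM has one *rest state* $\langle a\rangle$ for every leaf $a$, with anchor $a$. It moves between rest states in *rounds*.

**Algorithm 1 (one round, starting from $\langle a\rangle$)**

1. *Rest.* Query $0$ and ignore the response. With probability $1/2$, end the round at $\langle a\rangle$.
2. *Climb.* For $h=0,\dots,k$, with anchor $a^{(h)}$, test $a^{(h)}$ with strength $h$. At the first positive test, set $z=a^{(h)}$ and go to Step 5.
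3. *Find the scale.* Keep the anchor $a^{(k)}$. Search by bisection for the least $g\in\{k+1,\dots,D\}$ with $\lambda^*\in a^{(g)}$, using at most $w$ tests of strength $k$.
4. *Transfer.* Let $z$ be the sibling of $a^{(g-1)}$, and let $\mu=\lfloor(g-1-k)/b\rfloor$. For $j=0,\dots,\mu-1$, with anchor $a^{(k+jb)}$, run a stage on $z$. If it aborts, end the round at the rest state of the leftmost leaf of the anchor. Otherwise replace $z$ by the returned subnode.
5. *Descend.* While $z$ has height $h\ge1$, with anchor $z$, make a comparison of strength $h$ at its midpoint and replace $z$ by the indicated child. End the round at $\langle z\rangle$.

The LM stores its current anchor, not the original leaf $a$. This suffices because all later actions depend on $a$ only through the anchor and its ancestors. Step 5 always begins at a height below $k+b$. We keep only the states that can occur in some round.

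**Lemma 4:** The LM has at most $A_0N$ states, for an absolute constant $A_0$.

*Proof:* Steps 1, 2, and 5 use $\sum_hN2^{-h}\,O((h+1)^4)=O(N)$ states. Step 3 uses $N2^{-k}D^2\,O(k^4)=o(N)$ states.

In Step 4, fix $g$ and $j$. There are $N2^{-k-jb}$ possible anchors. The anchor determines the sibling of $a^{(g-1)}$, within which there are $2^{jb}$ possibilities for $z$. Step 4 thus uses at most $D^2N2^{-k}2^{O(w^{19})}=o(N)$ states. None of these bounds depends on $r$ or $\mathcal P$. ∎

### D. Analysis of the Solution

Let $\tau$ be the first time at which the LM is in the state $\langle t\rangle$.

**Theorem 1:** Fix $r>0$ and $p\in\mathcal P\subset(0,1)\setminus\{1/2\}$. The LM of Algorithm 1 has $O(N)$ states and the following properties, uniformly in $\lambda^*$ and in the initial state.

a) *Accuracy.* Its state converges in distribution, and
$$\lim_{n\to\infty}E|\lambda(n)-\lambda^*|^r=O(N^{-r}).$$

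b) *Speed.* Both in expectation and outside an event of negligible probability,
$$\tau\le(1+o(1))\frac{\log N}{\rho_{\mathcal P}(p)}.$$

c) *Persistence.* We have $\sup_{n\ge0}E|\lambda(\tau+n)-\lambda^*|^r=O(N^{-r})$.

We analyze a stage first, then a round, and finally the whole chain.

**Lemma 5:** Consider a stage on $z$, run from its beginning.

a) If $\lambda^*$ lies outside $z$ on the anchor's side, the stage returns a subnode with probability at most $2^{-rb}$.

b) Outside an event of negligible probability, the following holds. If $\lambda^*\notin z$, the stage aborts. If $\lambda^*\in z$, it returns the subnode containing $\lambda^*$ within $(1+o(1))b/\rho_{\mathcal P}(p)$ queries.

*Proof:* a) Condition on $\hat p$ and $S$. The queries of S3 are then determined by the preceding responses, so each $L_c$ is a probability distribution on response strings of length $\ell$.

Every correct response is near. Since $p\in\mathcal P$, a string with $\kappa$ far responses has probability
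$$q^\kappa p^{\ell-\kappa}=2^{-\ell G_p(\kappa/\ell)}\le2^{-\ell G_{\mathcal P}(\kappa/\ell)}.$$
If $c$ is listed, (4) bounds this by $K^{-1-r}L_c$. Summing over strings, $c$ is listed with probability at most $K^{-1-r}$. A union bound over $c$ gives $K^{-r}=2^{-rb}$.

b) The test in S1 errs with the negligible probability $\varepsilon_w$, which settles the case $\lambda^*\notin z$. Suppose that $\lambda^*\in z_c$.

Except with probability $2e^{-2w^2}$, we have $|\hat p-p|\le w^{-3}$. Condition on such a value of $\hat p$. By Lemma 3a), the numbers $\hat p$ and $\xi$ lie in a fixed compact subset of $(0,1)$, and
$$b\le\ell=(1+o(1))\,b/\rho_{\mathcal P}(p).$$
Thus S2 does not abort when $D$ is large.

Call S3 *typical* if its frequency of incorrect responses is within $1/w$ of $\hat q$, and $\kappa/\ell$ is within $1/w$ of $\xi$.

Consider first an ideal experiment. A point $\theta$ is uniform on $[0,1)$, the correct response is far exactly when $\theta\ge y$, and responses are correct with probability $\hat p$. Then $f$ is always the posterior density of $\theta$. Given the past, the next response is far with probability $\beta\hat p+(1-\beta)\hat q=\xi$. The responses are therefore i.i.d., and so are the errors. Hence the ideal experiment is atypical with probability at most $4e^{-2\ell/w^2}$.

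In the actual experiment, the correct response is far exactly when $\theta_c\ge y$, so $\theta_c$ plays the role of $\theta$. Its density is at most 2. Replacing $\hat p$ by $p$ multiplies the probability of each response string by at most
$$\max\{p/\hat p,\ q/\hat q\}^\ell=e^{O(\ell/w^3)}.$$
So S3 is atypical with probability at most $8e^{-2\ell/w^2+O(\ell/w^3)}$, which is negligible.

Suppose that S3 is typical. Then $\ell^{-1}\log L_c=-H(\hat p)+O(1/w)$, and the update rule gives
$$f(\theta_c)=L_c\,\xi^{-\kappa}(1-\xi)^{-(\ell-\kappa)}.$$
The function $G_{\mathcal P}$ is concave and finite, hence locally Lipschitz on $(0,1)$. By the choice of $\xi$,
$$\log f(\theta_c)\ge\ell\rho_{\mathcal P}(\hat p)-O(\ell/w),$$
$$\log L_c+\ell G_{\mathcal P}(\kappa/\ell)\ge(1+r)\,\ell\rho_{\mathcal P}(\hat p)-O(\ell/w).$$
Now $\ell\rho_{\mathcal P}(\hat p)\ge b+bw^{-1/2}$ and $\ell/w=O(b/w)$. For large $D$, both conditions in (4) therefore hold.

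The final binary search returns $z_c$ except with probability $O(\varepsilon_w\log w)$. Steps S1, S2, and S4 together use $o(b)$ queries. ∎

We next define the *reach* $J$ of a round that starts from $\langle a\rangle$.

- If the round ends in Step 1, then $J=0$.
- If Step 2 has a positive test at height $h$, then $J=h$.
- Otherwise $J=\min\{g,\ k+(j+1)b\}$, where $j$ is the number of stages that returned a subnode.

In the third case $J>k$, and $J=g$ if $j=\mu$. In every case, all the anchors of the round, including its final leaf, lie in $a^{(J)}$. If $\Lambda=\Lambda(\langle a\rangle)$, all their levels are thus at most $\max\{\Lambda,J\}$.

Counting queries shows that the round lasts at most $T(J)$, where
$$T(h)=6(h+1)^3\quad(h\le k),\qquad T(h)=D^2\quad(h>k).$$
The second bound holds because any round makes at most $O(k^3)+2wD$ queries. For $D\ge D_0$, the function $T$ is nondecreasing.

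**Lemma 6:** Consider a round that starts from a rest state of level $\Lambda$.

a) For large $D$, it ends at $\langle t\rangle$ with probability at least $\alpha=\frac14\prod_{h\ge0}(1-\varepsilon_h)^2>0$.

b) For every $h>\Lambda$, we have $P(J\ge h)\le\delta_h$, where
$$\delta_h=\varepsilon_{h-1}\quad(h\le k),\qquad \delta_h=(w+1)\,\varepsilon_k\,2^{-r(h-k-b)}\quad(h>k).$$

*Proof:* a) The round continues past Step 1 with probability $1/2$. It then ends at $\langle t\rangle$ if every operation gives the right outcome. Steps 2 and 5 each use any given strength at most once, which accounts for the product. The product is positive by (3). By (3) and Lemma 5b), Steps 3 and 4, when needed, succeed with probability at least $1/2$.

b) If $h\le k$, the event $J\ge h$ requires a negative test on $a^{(h-1)}$, although this node contains $\lambda^*$.

If $h>k$, it requires Step 3 to return some $g>\Lambda$. Either the test at height $k$ or one of the tests in Step 3 must then have erred, which has probability at most $(w+1)\varepsilon_k$. Given such a $g$, we have $\lambda^*\in a^{(g-1)}$, so Lemma 5a) applies to every stage of the round. The event $J\ge h$ further requires at least $(h-k-b)/b$ consecutive stages to return a subnode. Multiplying the conditional bounds gives $\delta_h$. ∎

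*Proof of Theorem 1:* The number of states is given by Lemma 4.

*Accuracy.* From any state, the current round ends within $D^2$ steps. By Lemma 6a), the state $\langle t\rangle$ is accessible from every state, and Step 1 gives it a self-loop. Thus Lemma 1 applies with $o=\langle t\rangle$.

Start at $\langle t\rangle$ and put
$$W=\sum_{n<\tau^+}2^{r\Lambda(X_n)}.$$
We show that $EW=O(1)$. Let $\nu$ be the number of rounds up to the return, so that $E\nu\le1/\alpha$. Let round $i$ have initial level $\Lambda_i$ and reach $J_i$. Put $F_0=0$ and $F_i=\max_{i'\le i}J_{i'}$.

By induction, $\Lambda_i\le F_{i-1}$, and every level in round $i$ is at most $F_i$. Round $i$ therefore contributes at most $\varphi(F_i)$ to $W$, where $\varphi(h)=T(h)2^{rh}$. If $F_i>0$, the first round $i'$ with $J_{i'}=F_i$ has $J_{i'}>\Lambda_{i'}$. Consequently,
$$W\le\nu\varphi(0)+\sum_{i=1}^{\nu}(\nu-i+1)\,\varphi(J_i)\,\mathbf 1\{J_i>\Lambda_i\}.$$
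Given the history to the end of round $i\le\nu$, the mean of $\nu-i+1$ is at most $1+1/\alpha$. Applying Lemma 6b) at the start of each round, we obtain
$$EW\le\frac{\varphi(0)}\alpha+\frac1\alpha\Big(1+\frac1\alpha\Big)\sum_{h=1}^D\varphi(h)\delta_h.$$

By (3), the terms with $h\le k$ add up to at most
$$\sum_{h\ge1}6(h+1)^3\,2^{rh}\,\varepsilon_{h-1}<\infty.$$
The remaining terms add up to at most $D^3(w+1)2^{r(k+b)}\varepsilon_k$. This tends to zero, because $\varepsilon_k=e^{-\Omega(k^2)}$ and $k\ge\max\{b,\log D\}$.

Hence $EW=O(1)$. Lemma 1 and (2) now prove a).

*Persistence.* Since $\tau^+\le W$, we also have $\pi(\langle t\rangle)=\Omega(1)$. Stationarity gives
$$P(X_n=s\mid X_0=\langle t\rangle)\le\pi(s)/\pi(\langle t\rangle)$$
for all $n$ and $s$. Part c) follows from a) and the strong Markov property.

*Speed.* The initial state may lie in the middle of an operation and hold arbitrary data. We assume nothing about the outcome of that operation. Call every operation that is run from its beginning *fresh*.

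Let $\mathcal E$ be the event that both of the following hold.

- The state $\langle t\rangle$ is reached within $w^2$ rounds after the initial, possibly partial, round.
- Among the fresh operations begun before time $D^3$, every test and comparison of strength at least $k$ is correct, and every stage behaves as in Lemma 5b).

The first condition fails with probability at most $(1-\alpha)^{w^2}$, and it implies $\tau\le(w^2+1)D^2\le D^3$. The second fails with negligible probability, by a union bound. So the complement of $\mathcal E$ has negligible probability.

On $\mathcal E$, suppose that some fresh stage begins with $\lambda^*\in z$. This stage and the remaining stages of its round return the correct subnodes, and the descent is correct down to height $k$. The round therefore ends inside $t^{(k)}$. Each later round before $\tau$ either stops climbing below height $k$ or obtains a positive test on $t^{(k)}$. It thus stays inside $t^{(k)}$ and contains no stage.

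It follows that at most one round contains fresh stages with $\lambda^*\in z$, and it contains at most $D/b$ of them. A fresh stage with $\lambda^*\notin z$ aborts and ends its round. Apart from the stages with $\lambda^*\in z$, each round therefore uses $O(k^3)$ queries. On $\mathcal E$,
$$\tau\le\frac Db\cdot\frac{(1+o(1))\,b}{\rho_{\mathcal P}(p)}+O(w^2k^3)=(1+o(1))\frac D{\rho_{\mathcal P}(p)}.$$

Finally, $\tau/D^2$ is stochastically dominated by one plus a geometric variable of mean $1/\alpha$, so $E\tau^2=O(D^4)$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $o(1)$ to $E\tau$. ∎

### E. Optimality of the Solution

We now show that even a brief, approximate visit to the target cannot come sooner.

**Theorem 2:** Fix $r>0$, $\epsilon\in(0,1)$, and $p,p'\in(0,1)$ with $p\ne1/2$. For each $N=2^D$, take an LM with any finite number of states. Suppose that in the environment $(0,p')$ it has a stationary distribution $\pi$ with
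$$\sum_s\pi(s)\lambda(s)^r\le N^{-r+o(1)}.$$
Start it from $\pi$ in the environment $(\lambda^*,p)$, where $\lambda^*$ is independently uniform among the $N/2$ leaf midpoints in $[1/2,1)$. Then, for any $\Delta=N^{-1+o(1)}$,
$$P\Big(|\lambda(n)-\lambda^*|\le\Delta\ \text{ for some } n\le(1-\epsilon)\frac{\log N}{\rho_{p'}(p)}\Big)\longrightarrow0.$$

*Proof:* A query at $0$ can be simulated by querying $1$ and reversing the response. We may therefore assume that all queries are positive. Every correct response in the environment $(0,p')$ is then L.

An estimate is within $\Delta$ of at most $2\Delta N+1=2^{o(D)}$ of the possible targets. This disposes of $n=0$.

Fix $n\ge1$ in the stated range, so that $n=O(D)$. Give a path $\omega=(s_0,y_1,s_1,\dots,y_n,s_n)$ of states and responses the weight
$$u(\omega)=\pi(s_0)\prod_{i=1}^nP(s_i\mid s_{i-1},y_i).$$
Its probability in any environment is $u(\omega)$ times the likelihood of its responses.

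Fix $\kappa\in\{0,\dots,n\}$ and put $\xi=\kappa/n$. Let $U$ be the total weight of the paths that have $\kappa$ responses R and satisfy $\lambda(s_n)\ge1/4$.

If the LM is fed i.i.d. responses that equal R with probability $\xi$, these paths have total probability $U2^{-nH(\xi)}\le1$. In the environment $(0,p')$, they have total probability $U2^{-nG_{p'}(\xi)}$. By stationarity and Markov's inequality, the latter is at most $4^rN^{-r+o(1)}$. Thus
$$U\le\min\big\{2^{nH(\xi)},\ 2^{nG_{p'}(\xi)-rD+o(D)}\big\}.\tag{5}$$

Return to the environment $(\lambda^*,p)$. Except with probability $e^{-\Omega(D^{1/3})}$, the number of incorrect responses up to time $n$ is within $D^{2/3}$ of $qn$. In that case the likelihood of the responses is at most $2^{-nH(p)+o(D)}$. Also, $|\lambda(n)-\lambda^*|\le\Delta$ forces $\lambda(n)\ge1/4$ when $D$ is large.

Sum over the paths and over the targets close to their final estimates. The probability of having such an error count, $\kappa$ responses R, and $|\lambda(n)-\lambda^*|\le\Delta$ is at most
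$$\frac2N\,(2\Delta N+1)\,2^{-nH(p)+o(D)}\,U.$$
By (5), this is at most
$$2^{o(D)}\min\big\{2^{\,n(H(\xi)-H(p))-D},\ 2^{\,n(G_{p'}(\xi)-H(p))-(1+r)D}\big\}.$$

By (1), either $H(\xi)-H(p)\le\rho_{p'}(p)$ or $G_{p'}(\xi)-H(p)\le(1+r)\rho_{p'}(p)$. Since $n\rho_{p'}(p)\le(1-\epsilon)D$, the bound is at most $2^{-\epsilon D+o(D)}$ in both cases. A union bound over the $O(D^2)$ pairs $(n,\kappa)$ completes the proof. ∎

**Corollary 1:** Let $\mathcal P$ be a single point, a subset of $(1/2,1)$, or a set accumulating at $1/2$. Consider any family of LMs whose stationary error has $r$th moment $O(N^{-r})$, uniformly in $\lambda^*$, for each fixed $p'\in\mathcal P$. Then:

a) The LMs have $\Omega(N)$ states.

b) For every $p\in\mathcal P$, their worst-case expected time to come within $O(1/N)$ of $\lambda^*$ is at least $(1-o(1))\log N/\rho_{\mathcal P}(p)$.

Algorithm 1 attains both bounds.

*Proof:* An LM with $M$ states has at most $M$ estimates, so some $\lambda^*$ is at distance at least $1/(3M)$ from all of them. This gives a).

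For b), use Lemma 3c) to choose $p'\in\mathcal P$ with $\rho_{p'}(p)$ arbitrarily close to $\rho_{\mathcal P}(p)$, and apply Theorem 2. Its conclusion holds on average over the initial state and the target, and hence for some choice of both. ∎

## V. Advantages Over Earlier Solutions

1) *Range:* Take $r=1$ and $\mathcal P=(0,1)\setminus\{1/2\}$. A single family of LMs then satisfies $|\lim_nE[\lambda(n)]-\lambda^*|=O(1/N)$ for every $p$ in this set. This strengthens the conclusion of [1, Theorem 2] and removes its threshold, without any bound on $p$ being supplied.

2) *Accuracy:* HSSL need not attain this error even when $p>\Phi$. By the balance equations of [1], its stationary mass grows by the factor $p^2/q$ at each step along the path to the target. In a wrong subtree, the total mass at each successive depth shrinks by the factor $2pq/(p^2+q^2)<1$. The root therefore has mass $\Theta((q/p^2)^D)$. For $\lambda^*=0$, the mean error is then $\Omega(N^{-\log(p^2/q)})$, which is not $O(1/N)$ when $p<\sqrt3-1\approx0.732$.

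3) *Memory:* When $p$ is known and $r=1$, Lemma 3b) gives the rate $C(p)$. We thus match the leading constant of the posterior methods with $\log N+O(1)$ bits of memory, from an arbitrary initial state, and with optimal stationary accuracy.

4) *The exact cost of stability:* For known $p$, the full capacity is attainable if and only if
$$r\le r^*(p):=B(p)/C(p),$$
and $r^*(p)$ always exceeds 1. If only $p>1/2$, or only $p\ne1/2$, is known, the optimal time is $(1+r+o(1))\log N/C(p)$.

## VI. Numerical Comparison

We compare the leading constants for $r=1$. They are evaluated from formulas, not from simulations.

For HSSL with $p>\Phi$, let $m_d$ be the mean number of moves needed to advance from depth $d$ along the path to the target. Let $v_d$ be the mean time to return from the wrong child at that node. The transition probabilities of [1] give
$$p^2m_d=1+q\,m_{d-1}+pq\,v_d,\qquad m_{-1}=0.$$
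In a wrong subtree, the walk moves up with probability $p^2+q^2$ and down with probability $2pq$, so $v_d\to(p-q)^{-2}$ as $D-d\to\infty$. Each move takes three queries. Starting from the root, HSSL therefore uses asymptotically
$$\frac{3\,\big(1+pq/(p-q)^2\big)}{p^2-q}$$
queries per bit of resolution.

**TABLE I. Asymptotic Queries per Bit, and the Critical Moment**

| $p$ | HSSL, from the root | Algorithm 1, $p$ unknown | Algorithm 1, $p$ known | $r^*(p)$ |
|---|---|---|---|---|
| 0.55 | below threshold | 276.8 | 138.4 | 1.003 |
| 0.60 | below threshold | 68.8 | 34.4 | 1.014 |
| 0.70 | 36.5 | 16.8 | 8.42 | 1.059 |
| 0.85 | 6.60 | 5.13 | 2.56 | 1.245 |
| 0.95 | 3.73 | 2.80 | 1.40 | 1.679 |

The parameters $b$ and $k$ were chosen to keep the proofs short, and they make $D_0$ extremely large. The table compares limits and makes no claim about practical resolutions.

## VII. Conclusion

We have strengthened the convergence theorem for HSSL into a sharp statement on the accuracy, memory, and speed of ergodic SPL automata. For fixed $p\in(0,1)\setminus\{1/2\}$, the contributions are as follows.

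1) A randomized LM with $O(N)$ states attains a stationary error with $r$th moment $O(N^{-r})$.

2) From any state, it reaches the target in at most $(1+o(1))\log N/\rho_{\mathcal P}(p)$ expected queries, and its error bound holds from then on.

3) This time is optimal among LMs of the same accuracy whenever $\mathcal P$ is a single point, lies above $1/2$, or accumulates at $1/2$.

It remains open whether deterministic transitions suffice, what the optimal rate is for the other sets $\mathcal P$, and how small the lower-order terms can be made.
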